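# A short proof for the maximum dispersion problem in dense graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Czygrinow used the algorithmic regularity lemma to approximate the maximum dispersion problem within an additive error $\eta n^2$ in deterministic $O(n^{2.4})$ time, for edge weights in $\{1,\dots,K\}$ and fixed $\eta$ and $K$. We give a short, self-contained proof of this theorem, with running time $O(n^{7/3})$. The vertices are classified by their weights to a bounded number of greedily chosen vertices. The proof needs no regularity lemma, fast matrix multiplication, expanders or eigenvalues.

*Keywords:* Dispersion problem; Approximation scheme; Deterministic sampling

## 1. Introduction

Consider a graph $G=(V,E,\omega)$ on $n$ vertices with weights $\omega:E\to\{1,\dots,K\}$. For $S\subseteq V$, write $\operatorname{disp}(S)$ for the total weight of the edges inside $S$. Given $s\le n$, the dispersion problem asks for an $s$-element set $S_{\mathrm{OPT}}$ that maximizes $\operatorname{disp}$.

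Arora, Karger and Karpinski [2] gave an approximation scheme for dense unweighted instances, in which the exponent of $n$ depends on the accuracy. Czygrinow [4] obtained time $O(n^{2.4})$ from the algorithmic regularity lemma of Alon et al. [1]. His theorem also follows from the weak regularity method of Frieze and Kannan [9], combined with the deterministic algorithms of Dellamonica et al. [5,6], Fox, Lovász and Zhao [8], or Ivan and Vladu [12]. Those of [6,8] give time $O(n^2)$.

These regularity algorithms all repeat a test that either certifies the current approximation of the graph or finds a way to improve it. To run the test in subcubic time, they use fast matrix multiplication [1,5] or explicit expanders [6,8,12]. Here we prove the theorem of [4] with a partition that is defined once and is never tested or refined. The tools are averaging and the Cauchy–Schwarz inequality.

**Theorem 1.** *Fix $0<\eta<1$ and a positive integer $K$. There is a deterministic algorithm that, given an $n$-vertex graph with weights in $\{1,\dots,K\}$ and an integer $0\le s\le n$, finds in $O(n^{7/3})$ time a set $S^*$ with $|S^*|=s$ and*
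$$\operatorname{disp}(S^*)\ge \operatorname{disp}(S_{\mathrm{OPT}})-\eta n^2 .$$

Since $7/3<2.4$, this contains the main theorem of [4]. Time is counted in operations on integers of $O(\log n)$ bits, and implied constants may depend on $\eta$ and $K$. If the optimum is at least $cn^2$ for a fixed $c>0$, then using $c\eta$ in place of $\eta$ gives a $(1-\eta)$-approximation. A closing remark lowers the time to $O(n^2)$.

The ingredients have precedents:

- Partitions defined by the neighborhoods of random vertices appear in Goldreich, Goldwasser and Ron [10], Ishigami [11] and Tao [17].
- Approximating $AA^\top$ by random columns of $A$, and deducing a low-rank approximation of $A$, is the method of Drineas, Kannan and Mahoney [7]. Liberty [13] gives a deterministic approximation of $AA^\top$ by repeated singular value decompositions.
- Lemma 3 is the greedy form of Maurey's sampling argument [15], closely related to kernel herding [3].
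- Sampling block by block is the merge-and-reduce technique of Matoušek [14]. Shetty, Dwivedi and Mackey [16] use a recursive version to speed up herding.
- Enumerating rounded intersection sizes follows [9].

Our contribution is to combine these ideas into a direct proof. No cited result is used in it. Section 2 constructs the sample, and Section 3 gives the algorithm and proves Theorem 1.

## 2. The sampling lemma

Let $V=\{1,\dots,n\}$. Let $A$ be the symmetric matrix with $A_{uv}=\omega(\{u,v\})$ for $\{u,v\}\in E$ and all other entries zero. We regard $n\times n$ matrices as vectors with $n^2$ coordinates. For both vectors and matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm. Thus
$$\langle aa^\top,bb^\top\rangle=\langle a,b\rangle^2,\qquad z^\top Xz=\langle X,zz^\top\rangle\le\|X\|\,\|z\|^2. \tag{1}$$

A *list* is a nonempty finite sequence of vectors from $\{0,\dots,K\}^n$, with repetitions allowed. For a list $L$ of length $|L|$, put
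$$M(L)=\frac1{|L|}\sum_{a\in L}aa^\top .$$

**Definition 2.** A list $T$ of members of $L$ is a *$\delta$-sample* of $L$ if $\|M(T)-M(L)\|\le\delta K^2n$.

**Lemma 3.** *Given a list $L$ of length $m$ and an integer $k\ge1$, one can find a $k^{-1/2}$-sample of $L$ of length $k$ with $O(m^2n+km)$ arithmetic operations.*

**Proof.** For $a\in L$, let $D_a=aa^\top-M(L)$. These matrices sum to zero. Their entries lie in $[-K^2,K^2]$, so $\|D_a\|\le K^2n$.

Start with $R_0=0$. For $j=1,\dots,k$, choose $b_j\in L$ with $\langle R_{j-1},D_{b_j}\rangle\le0$, and put $R_j=R_{j-1}+D_{b_j}$. Such a choice exists because $\sum_{a\in L}\langle R_{j-1},D_a\rangle=0$. Then $\|R_j\|^2\le\|R_{j-1}\|^2+K^4n^2$, so the list $T=(b_1,\dots,b_k)$ satisfies
$$\|M(T)-M(L)\|=\|R_k\|/k\le k^{-1/2}K^2n .$$

None of these matrices has to be formed. We compute $\langle a,b\rangle^2$ and $r_a=\sum_{c\in L}\langle a,c\rangle^2$ for all $a,b\in L$, and use (1) to tabulate the integers
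$$m^2\langle D_a,D_b\rangle=m^2\langle a,b\rangle^2-mr_a-mr_b+\sum_{c\in L}r_c .$$
This takes $O(m^2n)$ operations. Each of the $k$ steps then updates the $m$ numbers $m^2\langle R_j,D_a\rangle$ by adding one row of the table. $\square$

Applied to all columns of $A$ at once, Lemma 3 would take cubic time. We therefore apply it in two rounds.

**Lemma 4** (Sampling lemma). *For fixed $\varepsilon>0$ and $K$, one can find in $O(n^{7/3})$ time a list $T$ of length $k=\lceil\varepsilon^{-4}\rceil$ such that every $z\in\mathbb R^n$ orthogonal to all members of $T$ satisfies*
$$\|Az\|\le2\varepsilon Kn\|z\| .$$

**Proof.** Let $m=\lceil n^{1/3}\rceil$. Let $L$ consist of the columns of $A$, padded with zero vectors to a length $N\le2n$ divisible by $m$. Cut $L$ into blocks of length $m$. By Lemma 3, replace each block by an $\varepsilon^2$-sample of length $k$, and call the resulting list $L'$. Since $M(L')-M(L)$ is the average of the corresponding differences for the blocks, $L'$ is an $\varepsilon^2$-sample of $L$.

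Apply Lemma 3 to $L'$ to obtain $T$, again of length $k$. By the triangle inequality, $T$ is a $2\varepsilon^2$-sample of $L$. The two rounds take time
$$O\big((N/m)\,m^2n+(kN/m)^2n\big)=O(n^{7/3}).$$

If $z$ is orthogonal to all members of $T$, then $z^\top M(T)z=0$. Hence, by (1),
$$\|Az\|^2=\sum_{a\in L}\langle a,z\rangle^2=N\,z^\top\big(M(L)-M(T)\big)z\le4\varepsilon^2K^2n^2\|z\|^2. \tag{2}$$
Taking square roots gives the claim. $\square$

## 3. Algorithm

The list $T$ defines a partition of $V$. We then search over the number of vertices to be taken from each class.

**Algorithm**

1. Put $\varepsilon=\eta/(3K)$ and find the list $T$ of Lemma 4. Partition $V$ into classes $V_1,\dots,V_t$, placing $u$ and $v$ together exactly when $b(u)=b(v)$ for all $b\in T$.
2. Put $h=\lceil\varepsilon n/t\rceil$. Consider all tuples $(s_1,\dots,s_t)$ of multiples of $h$ with $0\le s_i\le|V_i|$ and $\sum_i s_i\le s$. For each tuple, form the *candidate* consisting of the first $s_i$ vertices of each $V_i$.
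3. Take a candidate of largest dispersion, and extend it arbitrarily to a set $S^*$ of size $s$.

There are $t\le(K+1)^k$ classes and at most $(n/h+1)^t\le(t/\varepsilon+1)^t$ candidates. Both numbers are thus bounded in terms of $\eta$ and $K$. Each candidate is evaluated in $O(n^2)$ time, so the algorithm takes $O(n^{7/3})$ time.

For correctness, we show that it matters little which vertices of a class are taken.

**Lemma 5.** *If $S,S'\subseteq V$ and $|S\cap V_i|=|S'\cap V_i|$ for all $i$, then*
$$|\operatorname{disp}(S)-\operatorname{disp}(S')|\le2\varepsilon Kn^2 .$$

**Proof.** Let $x$ and $y$ be the indicator vectors of $S$ and $S'$. On each class, the coordinates of $x-y$ sum to zero and every $b\in T$ is constant. So $x-y$ is orthogonal to all members of $T$. By the symmetry of $A$, the Cauchy–Schwarz inequality and Lemma 4,
$$
\begin{aligned}
|\operatorname{disp}(S)-\operatorname{disp}(S')|
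&=\tfrac12|x^\top Ax-y^\top Ay|=\tfrac12|\langle x+y,A(x-y)\rangle|\\
&\le\tfrac12\cdot2\sqrt n\cdot2\varepsilon Kn\sqrt n=2\varepsilon Kn^2. \qquad\square
\end{aligned}
$$

**Proof of Theorem 1.** Delete from $S_{\mathrm{OPT}}$ at most $h-1$ vertices in each class, so that the remaining set $S$ meets every class in a multiple of $h$ vertices. At most $t(h-1)\le\varepsilon n$ vertices are deleted, each of weighted degree at most $Kn$. Therefore
$$\operatorname{disp}(S)\ge\operatorname{disp}(S_{\mathrm{OPT}})-\varepsilon Kn^2 .$$
Step 2 forms a candidate $S'$ with $|S'\cap V_i|=|S\cap V_i|$ for all $i$. Adding vertices in Step 3 cannot decrease the dispersion, so Lemma 5 gives
$$\operatorname{disp}(S^*)\ge\operatorname{disp}(S')\ge\operatorname{disp}(S_{\mathrm{OPT}})-3\varepsilon Kn^2=\operatorname{disp}(S_{\mathrm{OPT}})-\eta n^2. \qquad\square$$

**Remark.** More rounds in Lemma 4, arranged in the spirit of [16], reduce the time to $O(n^2)$ for fixed $\eta$ and $K$. Take $k=\lceil64\varepsilon^{-4}\rceil$. If $n<k$, let $T$ consist of all columns of $A$. Otherwise pad the columns with zero vectors to a list $L$ of length $N=8^rk\le8n$.

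In round $j=1,\dots,r$, cut the current list into $8^{r-j}$ blocks of length $2^{j+2}k$, and use Lemma 3 to shorten each block to length $2^jk$. In a last round, shorten the remaining list, of length $2^rk$, to a list $T$ of length $k$. Round $j$ costs $O(2^{-j}n^2)$ and the last round costs $O(4^rn)$, for a total of $O(n^2)$.

The errors of the rounds add, so $T$ is a $\delta$-sample of $L$ with
$$\delta=\sum_{j=0}^r(2^jk)^{-1/2}<4k^{-1/2}\le\varepsilon^2/2 .$$
Since $N\le8n$, inequality (2) still holds, and the rest of the proof is unchanged.
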